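\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\comp}{\mathsf{comp}}

\title{\textbf{Recognizing Approximately Submodular\\Spanning Tree Games Is EXPTIME-Complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{cooperative cost game} is particularly well behaved when its characteristic function is \emph{submodular}, and some of this behaviour survives when the function is only close to a submodular one. For the \emph{spanning tree game}, Koh and Sanit\`a showed that the submodular instances can be recognized in polynomial time. It is natural to ask how much error such a test can tolerate.

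We show that it can tolerate none. Fix rationals $\alpha\geq1$ and $\beta\geq0$, and ask whether a given spanning tree game $\nu$ admits a submodular function $g$ with $\nu\leq g\leq\alpha\nu+\beta$. For every $(\alpha,\beta)\neq(1,0)$ this problem is EXPTIME-complete, so, unconditionally, it has no polynomial time algorithm. The reason is that spanning tree games can simulate arbitrary lower and upper bounds on a submodular function, provided the bounds are polynomially bounded integers computed by circuits. If the weights are written in unary and an inverse polynomial error in $\beta$ is allowed, the problem becomes PSPACE-complete.
\end{abstract}

\section{Introduction}

A \emph{cooperative cost game} consists of a set $N$ of $n$ players and a function $\nu:2^N\to\R$ with $\nu(\emptyset)=0$, where $\nu(S)$ is what the coalition $S$ would pay on its own. Sharing the cost is easiest when $\nu$ is \emph{submodular}, that is,
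\[\nu(S)+\nu(T)\geq\nu(S\cup T)+\nu(S\cap T)\qquad\text{for all }S,T\subseteq N.\]
In this case, charging the players their marginal costs in any order gives an allocation from which no coalition wants to deviate \cite{Shapley}.

Most games that arise from optimization problems are not submodular. A common remedy is to replace $\nu$ with a nearby submodular function. For $\alpha\geq1$ and $\beta\geq0$, we call $\nu$ \emph{$(\alpha,\beta)$-submodular} if there is a submodular function $g:2^N\to\R$ such that
\[\nu(S)\leq g(S)\leq\alpha\nu(S)+\beta\qquad\text{for all }S\subseteq N.\tag{$*$}\]
This covers both of the usual notions of closeness. For $\beta=0$, the least feasible $\alpha$ is the \emph{submodularity gap} of B\"ohm, Byrka, Lewandowski and Marcinkowski \cite{BBLM}; see also Horel and Singer \cite{HS}. A gap of $\alpha$ yields cross-monotone cost shares that recover a $1/\alpha$ fraction of the cost \cite{BBLM}. For $\alpha=1$, the least feasible $\beta$ is twice the \emph{distance to submodularity} of Chierichetti, Dasgupta and Kumar \cite{CDK}.

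Our subject is the \emph{spanning tree game} \cite{Bird,CK}. Its input is an edge-weighted complete graph $G$ on $N\cup\set r$, and $\nu(S)$ is the weight of a minimum spanning tree of $G[S\cup\set r]$. Kobayashi and Okamoto \cite{KO} characterized the submodular instances with two distinct weights, and expected the general recognition problem to be coNP-complete. Koh and Sanit\`a \cite{KS} proved that it is in fact polynomial. They showed that it suffices to exclude certain cycles and to check one inequality for each of at most $\binom n2$ edges. One may hope that this structure is stable enough to identify the nearly submodular instances as well.

Earlier lower bounds concern other questions. Testing core membership in spanning tree games is coNP-complete \cite{FKFH}, and its parameterized complexity was recently studied in \cite{DKK}. Recognizing submodular polynomials of degree four is coNP-complete \cite{GS}. For functions given by an oracle, there are query lower bounds for testing submodularity \cite{PY,SV}. The closest works to ours are on partial functions. Seshadhri and Vondr\'ak \cite{SV} constructed a partial function on exponentially many points which has no submodular extension, although each of its proper restrictions has one. Bhaskar and Kumar \cite{BK} studied algorithms for exact and approximate extension. In that setting the function values can be prescribed at will, whereas all $2^n$ values of a spanning tree game are dictated by its edge weights. To our knowledge, the complexity of $(*)$ has not been determined for spanning tree games for any $(\alpha,\beta)\neq(1,0)$.

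\medskip
\noindent
{\bf Our results and techniques.} We prove that the theorem of Koh and Sanit\`a cannot be extended to any positive tolerance. For every fixed rational pair $(\alpha,\beta)\neq(1,0)$, recognizing $(\alpha,\beta)$-submodular spanning tree games is EXPTIME-complete. This holds even with unary weights that take at most eleven distinct values. In contrast to the coNP-hardness anticipated in \cite{KO}, it excludes a polynomial time algorithm without any complexity assumption.

The proof has two ingredients. In Section~\ref{sec:sandwich}, we express an exponentially large system of linear inequalities as the question of whether a submodular function fits between two bounds computed by circuits. This step is a short combination of standard facts.

The main ingredient, in Section~\ref{sec:game}, is the simulation of any such pair of bounds by a spanning tree game. The cost of a coalition can reveal the output of a circuit if the coalition contains a witness of the computation. However, the witnesses vary with the input, and they differ for the two bounds, so there is no apparent reason for all of them to constrain the same function. We resolve this with a single distant player. Its presence caps the marginal values of $g$ on a few coalitions, and submodularity propagates these caps to all larger ones. The caps let us transport the bounds from the witnesses to one common subcube.

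Section~\ref{sec:main} combines the two ingredients. It also gives games which are not $(\alpha,\beta)$-submodular, although $(*)$ can be met on any $2^{n^{c}}$ coalitions, for a constant $c>0$. Finally, Section~\ref{sec:promise} shows that hardness persists away from the exact threshold. With unary weights and an inverse polynomial error in $\beta$, the problem is PSPACE-complete. Moreover, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to tell a submodularity gap of at most $1+\varepsilon$ from one above $n^{1-\varepsilon}$.

\section{Preliminaries and notation}

Edge weights are nonnegative rationals. They are \emph{unary} if their numerators and denominators are written in unary. We abbreviate $S\cup\set v$ to $S\cup v$, and write $[\,\cdot\,]$ for the indicator of a statement. A \emph{square} $e$ consists of two distinct elements $u,v$ and a set $S$ containing neither. Its \emph{slack} in a set function $g$ is
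\[f_e(g):=g(S\cup u)+g(S\cup v)-g(S)-g(S\cup\set{u,v}).\]
The function $g$ is submodular if and only if all slacks are nonnegative. Equivalently, each \emph{marginal} $g(S\cup v)-g(S)$ is nonincreasing in $S\not\ni v$. Lowering $g(\emptyset)$ preserves submodularity, so it makes no difference whether we require $g(\emptyset)=0$ in $(*)$.

The \emph{excess} of two set functions $\ell,h$ on the same ground set is
\[\ex(\ell,h):=\min\set{\eta\geq0:\ \ell\leq\varphi\leq h+\eta\text{ for some submodular }\varphi}.\]
The minimum is attained, since this is a feasible and bounded linear program. Thus, $\nu$ is $(\alpha,\beta)$-submodular if and only if $\ex(\nu,\alpha\nu+\beta)=0$.

Let $G_\lambda$ be the spanning subgraph of $G$ formed by the edges of weight at most $\lambda$. By Kruskal's algorithm,
\begin{equation}\label{eq:kruskal}
\nu(S)=\int_0^\infty\big(\text{number of components of }G_\lambda[S\cup r]\text{ not containing }r\big)\,d\lambda .
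\end{equation}
The following lemma will let us exchange an additive tolerance for a multiplicative one.

\begin{lemma}\label{lem:shift}
Let $\nu$ be the game given by weights $w$, and let $M\geq0$. For $u,v\in N$, set
\[w'(rv):=w(rv)+M,\qquad w'(uv):=\min\set{w(uv),\max\set{w(ru),w(rv)}}.\]
Then, the game given by $w'$ satisfies $\nu'(S)=\nu(S)+M$ for all $S\neq\emptyset$.
\end{lemma}

\begin{proof}
First, change only the edges between players. Every edge that this adds to $G_\lambda$ joins two neighbours of $r$ in $G_\lambda$, so the game is unchanged by \eqref{eq:kruskal}. Now, if a tree contains $ru$ and $rv$ with $w(ru)\leq w(rv)$, replacing $rv$ with $uv$ does not increase its weight. Hence, $r$ is a leaf of some minimum spanning tree on $S\cup r$. Adding $M$ to the edges at $r$ raises the weight of this tree by $M$, and that of every other spanning tree by at least $M$.
\end{proof}

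\section{Sandwiches}\label{sec:sandwich}

In this section, we introduce the problem that our games will simulate, and show that it can express large linear systems.

\begin{definition}
A \emph{sandwich} consists of a nonempty finite set $X$, a positive integer $Q$ written in unary, and Boolean circuits that compute two functions $\ell,h:2^X\to\set{0,1,\dots,Q}$.
\end{definition}

\begin{definition}
A \emph{system} has a variable $z_c\in[0,1]$ for every $c\in\set{0,1}^m$, and an inequality
\[z_{c_1}+z_{c_2}-z_{c_3}-z_{c_4}\leq\rho(\mathbf c)\]
for every quadruple $\mathbf c=(c_1,c_2,c_3,c_4)$ of such strings. It is specified by a circuit that computes $\rho(\mathbf c)\in\set{-2,\dots,2}$. Its \emph{violation} $\viol$ is the least $\eta\geq0$ such that the system becomes feasible when $\eta$ is added to every $\rho(\mathbf c)$.
\end{definition}

An inequality with $\rho(\mathbf c)=2$ always holds, so we will only list the others. We write $z_c\leq z_{c'}$ for the inequality $2z_c-2z_{c'}\leq0$.

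The next lemma rests on two known facts. A submodular function that vanishes on all unions of blocks of a partition is a direct sum over the blocks (cf.~\cite{Cunningham}). Also, a sufficiently concave function of cardinality absorbs any bounded perturbation (cf.~\cite[Theorem 3]{CDK}).

\begin{lemma}\label{lem:system}
Given a system, one can construct in polynomial time a sandwich with the following properties, for certain distinct sets $Y_{\mathbf c}\subseteq X$ indexed by the quadruples.
\begin{enumerate}
\item[(a)] For every $z$ with entries in $[0,1]$, there is a submodular $\varphi_z:2^X\to[0,Q]$ such that $\varphi_z\geq\ell$,
\[\varphi_z(Y_{\mathbf c})-h(Y_{\mathbf c})=z_{c_1}+z_{c_2}-z_{c_3}-z_{c_4}-\rho(\mathbf c)\quad\text{for all }\mathbf c,\]
and $\varphi_z\leq h$ on all other sets.
\item[(b)] $\viol/16\leq\ex(\ell,h)\leq\viol$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ consist of four disjoint copies $X_1,\dots,X_4$ of $\set{1,\dots,m+2}$, called blocks. For $Y\subseteq X$, write $Y_i:=Y\cap X_i$. The \emph{codeword} of $c\in\set{0,1}^m$ is the support of $c$ together with the element $m+1$. Neither the empty set nor a whole block is a codeword. Let $Q:=(m+2)^2+2$ and
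\[\pi(Y):=\sum_{i=1}^4|Y_i|\,(m+2-|Y_i|).\]
Let $h(Y)$ be $\pi(Y)$ plus the number of codewords among $Y_1,Y_2$. Let $\ell(Y)$ be $\pi(Y)$ minus the number of codewords among $Y_3,Y_4$. We make two exceptions to this rule.
\begin{enumerate}
\item[(E1)] If $Y_i$ and $Y_j$ are the codewords of the same string for some $i\in\set{1,2}$ and $j\in\set{3,4}$, and the other two parts are empty, then $\ell(Y):=h(Y):=\pi(Y)$.
\item[(E2)] If $Y_1,\dots,Y_4$ are the codewords of $c_1,\dots,c_4$, then we denote $Y$ by $Y_{\mathbf c}$ and set $h(Y):=\pi(Y)+\rho(\mathbf c)$.
\end{enumerate}
Each codeword contributes at least $1$ to $\pi$, so all values lie in $\set{0,\dots,Q}$.

For (a), let $z(W):=z_c$ if $W$ is the codeword of $c$, and $z(W):=0$ if $W$ is not a codeword. Define
\[\varphi_z(Y):=\pi(Y)+z(Y_1)+z(Y_2)-z(Y_3)-z(Y_4).\]
A square whose two elements lie in different blocks has slack $0$. If they lie in the same block, then $\pi$ contributes $2$ to the slack and the other terms contribute at least $-2$. So $\varphi_z$ is submodular. The remaining assertions of (a) are immediate, and they give $\ex(\ell,h)\leq\viol$.

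For the other inequality in (b), let $\varphi$ be submodular with $\ell\leq\varphi\leq h+\eta$. On every union of blocks, including $\emptyset$, the value of $\varphi$ lies in $[0,\eta]$. For any $Y$ and $i$,
\begin{align*}
\varphi(Y)+\varphi(X_i)&\geq\varphi(Y_i)+\varphi(Y\cup X_i),\\
\varphi(Y\cup X_i)+\varphi(X\setminus X_i)&\geq\varphi(Y\setminus X_i)+\varphi(X).
\end{align*}
Their sum gives $\varphi(Y)\geq\varphi(Y_i)+\varphi(Y\setminus X_i)-2\eta$. Applying this three times yields the second inequality below. The first follows from submodularity and $\varphi(\emptyset)\geq0$.
\[\varphi(Y)\leq\sum_{i=1}^4\varphi(Y_i)\leq\varphi(Y)+6\eta .\]
Let $y_i(c)$ be the value of $\varphi-\pi$ on the codeword of $c$ in $X_i$. Then $0\leq y_1(c)\leq1+\eta$, while (E1) and (E2) give
\[0\leq y_i(c)+y_j(c)\leq7\eta\quad(i\leq2<j),\qquad\sum_{i=1}^4y_i(c_i)\leq\rho(\mathbf c)+7\eta .\]
Set $z_c:=\min\set{y_1(c),1}$. We have $z_c\leq y_1(c)\leq7\eta-y_3(c)\leq y_2(c)+7\eta$. For $j\in\set{3,4}$, we also have $-z_c\leq\eta-y_1(c)\leq y_j(c)+\eta$. Therefore, $z$ violates no inequality by more than $16\eta$.
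\end{proof}

\section{Simulating a sandwich}\label{sec:game}

Throughout this section, fix rationals $\alpha\geq1$ and $\beta\geq0$ with $(\alpha,\beta)\neq(1,0)$. Let $(X,Q,\ell,h)$ be a sandwich, and let $L:=2Q+1$. We first build a game for an additive tolerance $\beta^*$ of our own choosing, and pass to $\beta$ at the end.

Our first step turns the two circuits into graphs. It uses the conflict graph of Feige, Goldwasser, Lov\'asz, Safra and Szegedy \cite{FGLSS}.

\begin{lemma}\label{lem:graphs}
In polynomial time, one can construct integers $\kappa_1,\kappa_2$, a graph $H_1$ on $X\cup A$ and a graph $H_2$ on $X\cup I$, where $X,A,I$ are disjoint and $X$ is independent in both graphs, such that for all $Y\subseteq X$,
\begin{align*}
\tau(Y)&:=\min\set{|C|:C\subseteq A,\ C\cup Y\text{ is a vertex cover of }H_1}=\kappa_1-L|Y|+h(Y),\\
\iota(Y)&:=\max\set{|J|:J\subseteq I,\ J\cup Y\text{ is independent in }H_2}=\kappa_2-L|Y|+\ell(Y).
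\end{align*}
\end{lemma}

\begin{proof}
Take a circuit of fan-in at most two with inputs $X$ and $Q$ outputs, whose $j$-th output is $[\ell(Y)\geq j]$. Each vertex of $I$ is labelled by a partial assignment to the wires. For each gate and each assignment to its wires that satisfies it, create $L$ vertices with this label. For each input $x$, create $L$ vertices labelled $x=0$. For each output $o$, create one vertex labelled $o=1$. Join two vertices of $I$ if their labels conflict, and join $x\in X$ to every vertex whose label sets $x$ to $0$.

The set $J\cup Y$ is independent if and only if the labels in $J$ extend to a full assignment which is $1$ on $Y$. So $\iota(Y)$ is the maximum, over such assignments, of
\[L\cdot\#\set{\text{satisfied gates}}+L\cdot\#\set{\text{inputs equal to }0}+\#\set{\text{outputs equal to }1}.\]
Let $\kappa_2$ be $L$ times the total number of gates and inputs. The correct computation on input $Y$ attains $\kappa_2-L|Y|+\ell(Y)$. Any other assignment loses at least $L$ in the first two terms and gains at most $Q<L$ in the third.

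For $H_1$, apply the same construction to the function $Z\mapsto Q-h(X\setminus Z)$. Call the new vertex set $A$, and let $\iota'$ and $\kappa'$ be the resulting function and constant. Since vertex covers are complements of independent sets,
\[\tau(Y)=|A|-\iota'(X\setminus Y)=\big(|A|-\kappa'+L|X|-Q\big)-L|Y|+h(Y).\qedhere\]
\end{proof}

We now define the game. Let $F:=X\cup A$ and $\Delta:=|F|$. Add a new vertex $s$ to $H_1$, and join it to each $a\in F$ by enough parallel edges to make the degree of $a$ exactly $\Delta$. Let $K$ be the edge set of this multigraph. The players are
\[N:=X\cup A\cup I\cup K\cup\set{s,t,b},\]
where $t$ and $b$ are new. A coalition \emph{covers} $k\in K$ if it contains an endpoint of $k$. As in the reduction of Faigle, Kern, Fekete and Hochst\"attler \cite{FKFH}, a player will be cheaper to connect when it is covered. Set
\begin{gather*}
d:=\alpha+\Delta-1,\qquad B_1:=\alpha d+1,\qquad\theta:=B_1-\Delta=(\alpha-1)d+\alpha,\\
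\sigma_1:=\kappa_1-|K|,\qquad\sigma_2:=\kappa_2+|A|,\\
R:=\big\lceil n(B_1+L)+|\sigma_1|+|\sigma_2|+\beta\big\rceil,\qquad\beta^*:=3R.
\end{gather*}
Define a modular function $\gamma$ on the subsets of $\set{s,t}$ by
\begin{gather*}
\gamma(t):=\alpha B_1+\beta^*,\qquad\gamma(s):=\alpha B_1+\beta^*+\sigma_1,\qquad\gamma(st):=B_1+\sigma_2,\\
\gamma(\emptyset):=\gamma(s)+\gamma(t)-\gamma(st).
\end{gather*}
It is nonincreasing, because $\gamma(st)\leq\min\set{\gamma(s),\gamma(t)}$. Finally, define $B_3$ and $B_2$ by
\begin{equation}\label{eq:B}
B_3:=\gamma(\emptyset)=\alpha B_2+\beta^*+\theta .
\end{equation}
Then $\alpha B_2=(2\alpha-1)B_1+\beta^*+\sigma_1-\sigma_2-\theta\geq\alpha B_1$, and so $d+1\leq B_1\leq B_2\leq B_3$. The edge weights of $G$ are as follows.
\begin{center}
\begin{tabular}{c|l}
weight & edges\\\hline
$0$ & $rs$ and $rt$; \ $sa$ for $a\in F$; \ $tk$ for $k\in K$\\
$d$ & $ra$ for $a\in F$; \ $ka$ for $k\in K$ and each endpoint $a$ of $k$; \ the edges of $H_2$\\
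$d+1$ & $rv$ for $v\in I$\\
$B_1$ & $rk$ for $k\in K$; \ $bs$ and $bt$\\
$B_2$ & $bv$ for $v\in F\cup I$\\
$B_3$ & all other edges
\end{tabular}
\end{center}

For a coalition $S$, let $c_k(S):=d$ if $S$ covers $k$, and $c_k(S):=B_1$ otherwise. Let $\comp(S)$ be the number of components of $H_2[S\cap I]$ that have no neighbour in $S\cap X$.

\begin{lemma}\label{lem:cost}
For every $S\subseteq N\setminus b$,
\[\nu(S)=[s\notin S]\,d\,|S\cap F|+[t\notin S]\sum_{k\in S\cap K}c_k(S)+d\,|S\cap I|+\comp(S).\]
Moreover, $\nu(S\cup b)=\nu(S)+B(S)$, where $B(S)$ equals $B_1$ if $S$ meets $\set{s,t}$, $B_3$ if $S\subseteq K$, and $B_2$ otherwise.
\end{lemma}

\begin{proof}
We apply \eqref{eq:kruskal}. For $\lambda<d$, the components not containing $r$ are single vertices. They are the vertices of $S\cap I$, those of $S\cap F$ if $s\notin S$, and those of $S\cap K$ if $t\notin S$. For $\lambda\geq d$, all of $S\cap(F\cup\set{s,t})$ is adjacent to $r$, and only two kinds of components remain. If $t\notin S$, each uncovered $k\in S\cap K$ stays isolated until $\lambda=B_1$. The components counted by $\comp(S)$ stay separate until $\lambda=d+1$. This gives the first formula.

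The graph $G_\lambda[S\cup r]$ is connected for $\lambda\geq B_1$, and no edge at $b$ is lighter than $B_1$. Hence, $b$ contributes the weight of its lightest edge to $S\cup r$, which is $B(S)$.
\end{proof}

Next, we show that every submodular function close to $\nu$ contains a solution of the sandwich.

\begin{lemma}\label{lem:sound}
Let $\eta\geq0$, and let $g$ be submodular with $\nu\leq g\leq\alpha\nu+\beta^*+\eta$ on all coalitions that contain $b$. Then $\ex(\ell,h)\leq n\eta$.
\end{lemma}

\begin{proof}
For $S\subseteq N\setminus b$, write $\hat g(S):=g(S\cup b)$. We first bound three kinds of marginals. In each case, we use the upper bound on the larger coalition and the lower bound on the smaller one, together with Lemma~\ref{lem:cost} and \eqref{eq:B}. For $a\in A$, let $K_a\subseteq K$ be the set of the $\Delta$ edges at $a$. Then,
\[\hat g(K_a\cup a)-\hat g(K_a)\leq\alpha(d+\Delta d+B_2)+\beta^*+\eta-(\Delta B_1+B_3)=\alpha d-\Delta-\theta+\eta=-1+\eta .\]
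For $v\in I$,
\[\hat g(\set v)-\hat g(\emptyset)\leq\alpha(d+1+B_2)+\beta^*+\eta-B_3=d+\eta .\]
For the player $t$, since $\gamma$ is modular,
\[\hat g(K\cup t)-\hat g(K)\leq\alpha B_1+\beta^*+\eta-(B_1|K|+B_3)=\gamma(st)-\gamma(s)-B_1|K|+\eta .\]
By submodularity, the marginals of $a$, $v$ and $t$ obey the same bounds at every set that contains $K$.

For $Y\subseteq X$, let $Z_Y:=K\cup A\cup Y\cup s$, and define the submodular function
\[\varphi(Y):=\hat g(Z_Y)+L|Y|+|A|-B_1|K|-\gamma(s).\]
To bound $\varphi(Y)$ from above, let $C\subseteq A$ attain $\tau(Y)$. The coalition $S:=K\cup C\cup Y\cup s$ covers all of $K$, so $\nu(S\cup b)=d|K|+B_1$. Adding the players of $A\setminus C$ one at a time gives
\[\hat g(Z_Y)\leq\alpha d|K|+\alpha B_1+\beta^*-\big(|A|-\tau(Y)\big)+(|A|+1)\eta .\]
Consequently,
\[\varphi(Y)\leq\tau(Y)+L|Y|-|K|-\sigma_1+(|A|+1)\eta=h(Y)+(|A|+1)\eta .\]
To bound $\varphi(Y)$ from below, let $J\subseteq I$ attain $\iota(Y)$, and let $S':=Z_Y\cup J\cup t$. Then $\comp(S')=|J|$. Adding the players of $J\cup t$ to $Z_Y$ one at a time gives
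\[(d+1)|J|+B_1=\nu(S'\cup b)\leq\hat g(S')\leq\hat g(Z_Y)+d|J|+\gamma(st)-\gamma(s)-B_1|K|+(|I|+1)\eta .\]
Consequently,
\[\varphi(Y)\geq\iota(Y)+L|Y|+|A|-\sigma_2-(|I|+1)\eta=\ell(Y)-(|I|+1)\eta .\]
As $|A|+|I|+2\leq n$, the function $\varphi+(|I|+1)\eta$ lies between $\ell$ and $h+n\eta$.
\end{proof}

For the converse, we have to satisfy $(*)$ on all coalitions, including those that encode no computation. The next lemma shows that they impose nothing beyond the sandwich.

\begin{lemma}\label{lem:complete}
For every submodular $\varphi:2^X\to[0,2Q]$, there is a submodular $g:2^N\to\R$ with $g(\emptyset)\geq0$ and the following property. If $Y\subseteq X$ and $\eta\geq0$ satisfy $\ell(Y)\leq\varphi(Y)\leq h(Y)+\eta$, then $\nu\leq g\leq\alpha\nu+\beta^*+\eta$ on all coalitions whose intersection with $X$ is $Y$.
\end{lemma}

\begin{proof}
For $S\subseteq N\setminus b$ with $Y=S\cap X$, define
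\begin{gather*}
g_0(S):=d\,|S\cap I|-|S\cap A|+[t\notin S]\,B_1|S\cap K|+
\begin{cases}\varphi(Y)-L|Y|&\text{if }s\in S,\\-|Y|&\text{if }s\notin S,\end{cases}\\
g(S):=g_0(S)+2R,\qquad g(S\cup b):=g_0(S)+\gamma(S\cap\set{s,t}).
\end{gather*}
We check submodularity term by term. The first two terms of $g_0$ are modular. In the third, the only nonzero slacks belong to squares on $t$ and some $k\in K$, and they equal $B_1$. The fourth is submodular in $Y$ whether or not $s$ is present. Moreover, adding $s$ changes the marginal of $x\in X$ from $-1$ to at most $2Q-L=-1$. Finally, the term that equals $2R$ without $b$ and $\gamma$ with $b$ is submodular, because $\gamma$ is modular and nonincreasing.

Now, let $Y$ and $\eta$ be as in the statement, and let $S\subseteq N\setminus b$ with $S\cap X=Y$. Since $\nu(S)\leq nB_1$ and $|g_0(S)|\leq n(B_1+L)$, we have
\begin{equation}\label{eq:small}
0\leq\nu(S)\leq R,\qquad|g_0(S)|+|\sigma_1|+|\sigma_2|\leq R .
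\end{equation}
Thus, $\nu(S)\leq R\leq g(S)\leq\beta^*$, and it remains to treat $S\cup b$. If $S\subseteq K$, then $g(S\cup b)=B_1|S|+B_3=\nu(S\cup b)$, so assume $S\not\subseteq K$. We will use the fact that $\alpha c_k(S)-B_1$ equals $-1$ if $S$ covers $k$, and is nonnegative otherwise.

There are four cases. In the first three, $\gamma(S\cap\set{s,t})\geq B(S)+\beta^*-|\sigma_1|$. By \eqref{eq:small}, this gives $g(S\cup b)\geq B(S)+2R\geq\nu(S\cup b)$, so only the upper bound needs a proof.

\medskip
\noindent
\emph{Case 1: $s,t\notin S$.} The coalition $S$ covers at most $\Delta|S\cap F|$ elements of $K$. By Lemma~\ref{lem:cost},
\[\alpha\nu(S)-g_0(S)\geq\theta\,|S\cap F|+(\alpha-1)d\,|S\cap I|+\alpha\,\comp(S).\]
If $S$ meets $F$, the first term is at least $\theta$. Otherwise, $S$ meets $I$ and $Y=\emptyset$, so $\comp(S)\geq1$ and the last two terms add up to at least $\theta$. By \eqref{eq:B},
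\[g(S\cup b)=g_0(S)+\theta+\alpha B_2+\beta^*\leq\alpha\nu(S\cup b)+\beta^* .\]

\noindent
\emph{Case 2: $t\in S$ and $s\notin S$.} Here $g_0(S)\leq d|S\cap I|\leq\nu(S)$, and so
\[g(S\cup b)=g_0(S)+\alpha B_1+\beta^*\leq\alpha\nu(S\cup b)+\beta^* .\]

\noindent
\emph{Case 3: $s\in S$ and $t\notin S$.} Let $j$ be the number of elements of $K$ not covered by $S$. Each of them is an edge of $H_1$, and so has an endpoint in $A$. Hence $|S\cap A|+j\geq\tau(Y)$, and
\[\alpha\nu(S)-g_0(S)\geq|S\cap A|-(|K|-j)+L|Y|-\varphi(Y)\geq\sigma_1+h(Y)-\varphi(Y)\geq\sigma_1-\eta .\]
It follows that $g(S\cup b)=g_0(S)+\sigma_1+\alpha B_1+\beta^*\leq\alpha\nu(S\cup b)+\beta^*+\eta$.

\medskip
\noindent
\emph{Case 4: $s,t\in S$.} The upper bound holds because $g(S\cup b)\leq B_1+R$ by \eqref{eq:small}. For the lower bound, pick one vertex from each component counted by $\comp(S)$. Together with $Y$, these vertices are independent in $H_2$. Hence $\comp(S)\leq\iota(Y)$, and
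\[\nu(S)-g_0(S)=\comp(S)+|S\cap A|+L|Y|-\varphi(Y)\leq\sigma_2+\ell(Y)-\varphi(Y)\leq\sigma_2 .\]
It follows that $g(S\cup b)=g_0(S)+\sigma_2+B_1\geq\nu(S\cup b)$.
\end{proof}

Replacing $\beta^*$ with the prescribed tolerance completes the simulation.

\begin{theorem}\label{thm:simulate}
Fix rationals $\alpha\geq1$ and $\beta\geq0$ with $(\alpha,\beta)\neq(1,0)$. Given a sandwich, one can construct in polynomial time a spanning tree game $\nu$ with $N\supseteq X$, and a positive integer $p$ in unary, such that:
\begin{enumerate}
\item[(i)] $\ex(\ell,h)/p\leq\ex(\nu,\alpha\nu+\beta)\leq\ex(\ell,h)$.
\item[(ii)] For every submodular $\varphi:2^X\to[0,2Q]$, some submodular $g$ satisfies the bounds in $(*)$ on all $S$ with $\ell(S\cap X)\leq\varphi(S\cap X)\leq h(S\cap X)$.
\item[(iii)] The weights are unary and take at most eleven distinct values.
\end{enumerate}
\end{theorem}

\begin{proof}
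The constant function $Q$ shows that $\ex(\ell,h)\leq Q$, so a function attaining $\ex(\ell,h)$ has its values in $[0,2Q]$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the game constructed above satisfies (i) and (ii) with $p=n$ and with $\beta^*$ in place of $\beta$. It has at most six distinct weights.

If $\beta>0$, multiply all weights by $\beta/\beta^*\leq1$. This scales the tolerance and the excess by the same factor, so we can take $p:=\lceil n\beta^*/\beta\rceil$.

If $\beta=0$, then $\alpha>1$. Apply Lemma~\ref{lem:shift} with $M:=\beta^*/(\alpha-1)$. On nonempty coalitions, the new game satisfies $\nu'=\nu+M$ and $\alpha\nu'=\alpha\nu+\beta^*+M$. If $g'$ is submodular and $\nu'\leq g'\leq\alpha\nu'+\eta$, then Lemma~\ref{lem:sound} applies to $g'-M$. Conversely, given $g$ from Lemma~\ref{lem:complete}, we use $g+M$ with its value at $\emptyset$ lowered to $0$. So (i) and (ii) hold for $\nu'$ with $p=n$. The edges at $r$ introduce at most five new weights.

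In both cases, all numerators and denominators are polynomially bounded, since $\alpha$ and $\beta$ are fixed.
\end{proof}

\section{Hardness of approximate submodularity}\label{sec:main}

We can now prove our main result. We use the theorem of Chandra, Kozen and Stockmeyer \cite{CKS} that every language in EXPTIME is accepted by an alternating Turing machine in polynomial space. The translation of logic into linear inequalities goes back to the P-hardness of linear programming \cite{DLR}.

\begin{theorem}\label{thm:main}
Fix rationals $\alpha\geq1$ and $\beta\geq0$ with $(\alpha,\beta)\neq(1,0)$. Deciding whether a spanning tree game is $(\alpha,\beta)$-submodular is EXPTIME-complete, and hence is not in P. This holds even for unary weights with at most eleven distinct values. If $\alpha=1$, the weights can also be required to form a metric.
\end{theorem}

\begin{proof}
Condition $(*)$ and the submodular inequalities form a linear program of exponential size, so the problem is in EXPTIME.

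For hardness, consider an alternating machine that uses polynomial space, and an input to it. We may assume that every non-halting configuration $c$ has two successors $c'$ and $c''$, possibly equal. The \emph{winning} configurations form the least set that contains the accepting halting configurations, every existential configuration with a successor in the set, and every universal configuration with both successors in the set. The machine accepts if and only if its initial configuration $c^*$ is winning.

Encode the configurations and two further symbols $0,1$ by distinct strings of the same polynomial length. Consider the system
\begin{align*}
2z_0-2z_1&\leq-2,\qquad z_{c^*}\leq z_0,\\
z_1&\leq z_c&&\text{for accepting halting }c,\\
z_{c'}\leq z_c,\quad z_{c''}&\leq z_c&&\text{for existential }c,\\
z_{c'}+z_{c''}-z_c-z_1&\leq0&&\text{for universal }c.
\end{align*}
A circuit for it can be built in polynomial time. The first inequality forces $z_0=0$ and $z_1=1$. By induction, every solution has $z_c=1$ for all winning $c$, so the system is infeasible if the machine accepts. Otherwise, it is solved by setting $z_1$ and the variables of the winning configurations to $1$, and all others to $0$.

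By Lemma~\ref{lem:system}(b) and Theorem~\ref{thm:simulate}, we obtain in polynomial time a game which is $(\alpha,\beta)$-submodular if and only if the machine does not accept. As EXPTIME is closed under complement, hardness follows. The time hierarchy theorem \cite{HaSt} gives $\mathrm{P}\neq\mathrm{EXPTIME}$.

Finally, adding a constant larger than every weight to all edges produces a metric. This changes $\nu$ by a modular function, which does not affect $(1,\beta)$-submodularity.
\end{proof}

The failure of exact submodularity is always witnessed by four coalitions. With any positive tolerance, the smallest witness can be enormous, and the best possible $\beta$ need not have a binary representation of polynomial length. Part (a) below is a counterpart, for spanning tree games, of the example of Seshadhri and Vondr\'ak \cite{SV}.

\begin{theorem}\label{thm:example}
Fix $(\alpha,\beta)$ as in Theorem~\ref{thm:main}. There is a constant $c>0$ such that, for infinitely many $n$, some spanning tree game with $n$ players is not $(\alpha,\beta)$-submodular, although:
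\begin{enumerate}
\item[(a)] On any family of at most $2^{n^c}$ coalitions, the bounds in $(*)$ are met by a submodular function $g:2^N\to\R$.
\item[(b)] The game is $\big(\alpha,\beta+2^{-2^{n^c}}\big)$-submodular.
\end{enumerate}
The numerators and denominators of the weights are polynomially bounded in $n$.
\end{theorem}

\begin{proof}
Identify $\set{0,1}^m$ with $\set{0,\dots,P}$, where $P=2^m-1$. Consider the $2^m$ inequalities
\[2z_0-2z_1\leq-2,\qquad z_i+z_0-2z_{i+1}\leq0\quad(1\leq i<P),\qquad2z_P-2z_0\leq0,\]
numbered $0,\dots,P$ in this order. They imply $z_0=0$ and $z_P\geq2^{1-P}$, so they are infeasible. Setting $z_0=0$ and $z_i=2^{1-i}$ for $i\geq1$ shows that $\viol\leq2^{2-P}$. Moreover, if inequality $i$ is deleted, the others are satisfied by $z_j=[1\leq j\leq i]$.

Lemma~\ref{lem:system} and Theorem~\ref{thm:simulate} give a game with $m\leq n\leq m^{O(1)}$ and
\[0<\ex(\nu,\alpha\nu+\beta)\leq2^{2-P}.\]
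Given fewer than $2^m$ coalitions, there is a listed inequality $\mathbf c$ such that none of them intersects $X$ in $Y_{\mathbf c}$. Let $z$ satisfy all the other inequalities. By Lemma~\ref{lem:system}(a) and Theorem~\ref{thm:simulate}(ii) applied to $\varphi_z$, some submodular $g$ meets the bounds on all the given coalitions. Both claims follow for small enough $c$ and all large $m$.
\end{proof}

\section{Promise versions}\label{sec:promise}

By Theorem~\ref{thm:example}(b), a game can miss the threshold by very little. In this section, we consider algorithms that may answer arbitrarily near the threshold. For an inverse polynomial margin, the complexity drops exactly to PSPACE. The upper bound is a standard application of multiplicative weights \cite{AHK}, a method used to prove containment in PSPACE in, for example, \cite{JJUW}.

\begin{theorem}\label{thm:pspace}
Fix $(\alpha,\beta)$ as in Theorem~\ref{thm:main}. Given a spanning tree game with unary weights and a positive integer $q$ in unary, it is PSPACE-complete to distinguish games that are $(\alpha,\beta)$-submodular from games that are not $(\alpha,\beta+1/q)$-submodular.
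\end{theorem}

\begin{proof}
For hardness, we use the fact that every language in PSPACE has a public-coin interactive proof \cite{GoSi,Shamir}. That is, for each input, a polynomial number $P$ of bits are chosen in turn, each by a prover or by a fair coin according to a fixed schedule. A polynomial time verifier then examines the transcript. The best acceptance probability is at least $2/3$ for inputs in the language, and at most $1/3$ otherwise.

Introduce $z_0$, $z_1$ and a variable for each partial transcript $c$. Let $c',c''$ be the two extensions of $c$ by one bit, and let $c^*$ be the empty transcript. Consider the system
\begin{align*}
2z_0-2z_1&\leq-2,\qquad2z_{c^*}-z_0-z_1\leq0,\\
z_1&\leq z_c&&\text{for accepted complete }c,\\
z_{c'}\leq z_c,\quad z_{c''}&\leq z_c&&\text{if the prover moves at }c,\\
z_{c'}+z_{c''}-2z_c&\leq0&&\text{if the coin moves at }c.
\end{align*}
Let $\mathrm{val}(c)$ be the best acceptance probability from $c$. If the input is not in the language, then $z_0=0$, $z_1=1$ and $z_c=\mathrm{val}(c)$ is a solution. Suppose it is in the language, and that $z$ violates no inequality by more than $\eta$. Then $z_1\geq1-\eta/2$ and $z_0\leq\eta/2$. By induction, $z_c\geq\mathrm{val}(c)-(j+1)\eta$ whenever $j$ moves remain at $c$. Hence,
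\[2/3-(P+1)\eta\leq z_{c^*}\leq1/2+\eta,\]
and so $\viol\geq1/(6P+12)$. Hardness follows from Lemma~\ref{lem:system}(b) and Theorem~\ref{thm:simulate} with $q:=16p(6P+12)+1$, since PSPACE is closed under complement.

For membership, let $\mathcal B$ be the box of all set functions between $\nu$ and $\alpha\nu+\beta$. Choose a polynomially bounded integer $W\geq1$ such that $|f_e(g)|\leq W$ for all squares $e$ and all $g\in\mathcal B$. There are at most $\exp(3n)$ squares. Set $\delta:=1/(qn^2)$, $\eta:=\delta/(2W)$ and $T:=3n/\eta^2$. For $j\geq1$, define
\[p_j(e):=\prod_{i<j}\big(1-\eta f_e(g_i)/W\big),\]
and let $g_j$ maximize the linear function $\sum_ep_j(e)f_e(g)$ over $\mathcal B$. Specifically, $g_j(S)$ is the upper bound if the coefficient of $g(S)$ is positive, and the lower bound otherwise. Let $\bar g$ be the average of $g_1,\dots,g_T$. We accept if and only if $f_e(\bar g)\geq-\delta$ for all $e$.

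Suppose $\mathcal B$ contains a submodular function. Then $\sum_ep_j(e)f_e(g_j)\geq0$ for all $j$, so $\sum_ep_j(e)$ never increases and $p_{T+1}(e)\leq\exp(3n)$. Since $\ln(1-x)\geq-x-x^2$ for $|x|\leq1/2$, we get
\[-\eta Tf_e(\bar g)/W-\eta^2T\leq3n .\]
Thus $f_e(\bar g)\geq-2W\eta=-\delta$, and we accept. Conversely, if we accept, then $\bar g(S)+\delta|S|(n-|S|)/2$ is submodular and lies between $\nu$ and $\alpha\nu+\beta+1/q$.

The value $g_j(S)$ depends only on $\nu(S)$ and on $p_j(e)$ for the $\binom n2$ squares with $S$ as a corner. These are determined by polynomially many values of $g_1,\dots,g_{j-1}$. So $g_j(S)$ can be computed by a recursion of depth at most $T$, which stores polynomially many rationals of polynomial length at each level. Therefore, the test runs in polynomial space.
\end{proof}

Finally, a much simpler construction shows that even a very wide margin does not make the problem tractable, unless $\mathrm P=\mathrm{NP}$.

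\begin{theorem}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish spanning tree games that are $(1+\varepsilon,0)$-submodular from those that are not $(n^{1-\varepsilon},0)$-submodular.
\end{theorem}

\begin{proof}
Fix a rational $\delta\in(0,\varepsilon/4]$. Let $H$ be a graph with $k$ vertices and independence number $a$. By Zuckerman's theorem \cite{Zuckerman}, it is NP-hard to distinguish $a\leq k^\delta$ from $a\geq k^{1-\delta}$. We may assume that $k$ is large. Obtain $H'$ by adding two vertices $u,v$, each adjacent to all vertices of $H$, and let $N:=V(H')$. Give weight $0$ to the edges of $H'$ and weight $1$ to the other edges between players. Give weight $M+1$ to the edges at $r$, where $M:=\lceil k^{2\delta}\rceil$. By \eqref{eq:kruskal}, for $S\neq\emptyset$, the cost $\nu(S)$ is $M$ plus the number of components of $H'[S]$.

If $a\leq k^\delta$, then the submodular function $g(S):=(M+k^\delta)[S\neq\emptyset]$ satisfies $\nu\leq g\leq(1+\varepsilon)\nu$. Suppose $a\geq k^{1-\delta}$, and let $S$ be a maximum independent set of $H$. Every submodular $g$ with $\nu\leq g\leq\alpha\nu$ satisfies
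\[2\alpha(M+1)\geq g(S\cup u)+g(S\cup v)\geq g(S)+g(S\cup\set{u,v})\geq a .\]
Hence, $\alpha\geq k^{1-3\delta}/6>n^{1-\varepsilon}$.
\end{proof}

We do not know whether Theorem~\ref{thm:main} holds for the instances with two weights studied in \cite{KO}, nor whether PSPACE-hardness persists when the margin is a constant factor.

\end{document}
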